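# Second-Order Path Kernel Interpolation Formulas for ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, He and Morel wrote the mean prediction of a smooth model trained by stochastic gradient descent (SGD) in terms of a path kernel, a curvature kernel and a sampling term, with remainder $O(\eta^2)$ in the learning rate. Their hypotheses exclude ReLU activations and nonsmooth losses. We show that their formula can be wrong by an amount of order $\eta$ for a ReLU network, and we prove a corrected formula for piecewise smooth models and losses. Each kink crossed during training adds one interpolation term, whose weight is given explicitly by the expected minima of two random walks. The remainder is $O(\eta^2)$ up to a power of $\log(1/\eta)$. We assume that the gradient flow crosses the kinks transversally, and that the mini-batch noise satisfies a nondegeneracy condition, which cannot be omitted. The training set is finite, the initialization is fixed, and no noise is added.

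## 1 Introduction

Kernel representations relate the prediction of a trained network to its training samples. The neural tangent kernel [1] does this at infinite width. Domingos [2] did it for finite models by integrating a gradient kernel along the gradient flow, and Guo, He and Morel [3] extended his formula to SGD with an error $O(\eta)$. Their main result in [4] is the second-order formula

$$
\begin{aligned}
\mathbb E f(x,\Theta_K)=f(x,\Theta_0)&-\frac1N\sum_{n=1}^N\mathbb E\int_0^T\Big(K_s(x,x_n)+\frac\eta2K_s^{\rm cur}(x,x_n)\Big)\rho_n(Z_s)\,ds\\
&+\frac\eta2\,\mathbb E\int_0^T\operatorname{Tr}\big(\nabla^2f(x,Z_s)\Sigma(Z_s)\big)\,ds+O(\eta^2).
\end{aligned}\tag{1.1}
$$

Here $T=K\eta$, $\rho_n$ is the residual of sample $n$, $\Sigma$ is the covariance of the mini-batch gradient, and $Z$ solves the stochastic modified equation of Li, Tai and E [5].

As [4] points out, its hypotheses rule out ReLU networks and the $\ell_1$ loss. Related weak error expansions [6, 7, 8] also require smoothness. For nonsmooth losses, SGD is known to approach a differential inclusion [9, 10], but this does not identify the term of order $\eta$. The exact path kernel of Bell et al. [11] is of a different kind, since it integrates along the realized iterates.

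A kink creates a specific difficulty. SGD passes it by a distance of order $\eta$ and may recross it several times. These overshoots change the prediction at order $\eta$, the same order as the corrections in (1.1). To find their mean to second order, one must know the law of the iterates on the scale $\eta^2$, although each step has only finitely many outcomes.

Our contributions are the following.

- We extend (1.1) to piecewise smooth models and losses, including ReLU networks of any depth, by adding a *crossing term*. The remainder is $O(\eta^2\log^q(1/\eta))$ for an absolute constant $q$ (Theorem 3.3).
- We compute the weight of this term in closed form.
- We show that mini-batch sampling alone supplies the required fine-scale regularity (Lemma 3.4).
- We give a ReLU network for which (1.1) fails at order $\eta$, and a full-batch example in which no fixed weight can repair it (Section 5).

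The theorem does not cover flows that slide along a kink or meet one tangentially. We do not know whether the logarithm is necessary.

Several tools are borrowed. Correcting a diffusion by a mean overshoot goes back to Siegmund [12], and Gobet and Menozzi [13] did this for stopped Euler schemes with Gaussian increments. Our local model is Kemperman's oscillating random walk [14]. We also use the expansion method of [6], the extraction of Bernoulli variables familiar from local limit theory [15], Fourier methods in renewal theory [16], and Zaitsev's strong approximation [17].

Section 2 fixes the setting and Section 3 proves the formula. Section 4 draws consequences, Section 5 works out the examples, and Section 6 concludes. The appendix proves the supporting lemmas.

## 2 Preliminaries

### 2.1 Piecewise smooth learning models

Let $f(\cdot,\theta)$, $\theta\in\mathbb R^d$, be a model with scalar output. Let $(x_n,y_n^*)_{n\le N}$ be the training set and $x$ a test point. Put $\ell_n(\theta)=\ell(f(x_n,\theta),y_n^*)$. Let $L$ be the average of all the $\ell_n$, and $L_{\mathcal B}$ their average over a batch $\mathcal B$. SGD is

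$$\Theta_{k+1}=\Theta_k-\eta\nabla L_{\mathcal B_k}(\Theta_k),$$

where the $\mathcal B_k$ are independent and uniform on the set $\Gamma$ of batches of a fixed size. Exactly on a kink, the gradient of one adjacent piece is used, chosen by any rule depending only on $\Theta_k$. We fix $\Theta_0$ and $T$, and let $\eta=T/K\to0$.

A *branch*, indexed by $a$, consists of $C^\infty$ functions $f^a(x,\cdot)$, $f^a(x_n,\cdot)$ and, for each $n$, a $C^\infty$ loss $\ell^a(\cdot,y_n^*)$. For a ReLU network, one obtains a branch by freezing the activation pattern at each input. A superscript $a$ marks quantities computed from the branch. We write

$$\rho_n^a=\partial_f\ell^a\big(f^a(x_n,\cdot),y_n^*\big),\qquad V_{\mathcal B}^a=-\nabla L^a_{\mathcal B},\qquad V^a=-\nabla L^a,\qquad \Sigma^a=\operatorname{Cov}(V^a_{\mathcal B}).$$

**Assumption 2.1 (Transversal crossings).** There are a continuous path $(\theta_t)_{t\le T}$ with $\theta_0=\Theta_0$, times $0=t_0<t_1<\dots<t_A<t_{A+1}=T$, and branches $0,\dots,A$ with the following properties.

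1. On $[t_a,t_{a+1}]$ we have $\dot\theta_t=V^a(\theta_t)$. If $t$ lies in this interval and is not one of $t_1,\dots,t_A$, then $f(x,\cdot)$ and all $\ell_n$ agree with branch $a$ near $\theta_t$.
2. For $1\le a\le A$ there is a smooth $h_a$ with $h_a(\theta_{t_a})=0$. Near $\theta_{t_a}$, the functions $f(x,\cdot)$ and $\ell_n$ agree with branch $a-1$ on $\{h_a\le0\}$ and with branch $a$ on $\{h_a\ge0\}$. Moreover, $\ell_n^a=\ell_n^{a-1}$ near $\theta_{t_a}$ for all $n$ except at most one index $n(a)$.
3. The normal speeds $v_a^-=\nabla h_a\cdot V^{a-1}$ and $v_a^+=\nabla h_a\cdot V^a$ are positive at $\theta_{t_a}$.

For a ReLU network, $h_a$ is, up to sign, the pre-activation of one neuron at one input. Since $v_a^+-v_a^-$ comes from a single sample, it carries a factor $1/N$. With bounded per-sample gradients, condition 3 can therefore fail only when the incoming speed is $O(1/N)$.

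If $A\ge1$, the loss decreases strictly along the path, so the path does not meet itself. We can thus fix closed balls $O_a$ centred at $\theta_{t_a}$ on which condition 2 holds and $v_a^\pm\ge v_0>0$, such that the path meets the *wall* $\mathcal W_a=O_a\cap\{h_a=0\}$ only at time $t_a$. We call $\mathcal W_a$ a *training wall* if $n(a)$ exists.

We multiply the $f^a$ and $h_a$ by a cutoff equal to one near the path and the balls. All branch quantities then have bounded derivatives.

**Assumption 2.2 (Nonconstant influence).** For each training wall, let $p_t$ solve

$$\dot p_t=\nabla^2L^{a-1}(\theta_t)\,p_t,\qquad p_{t_a}=\nabla h_a(\theta_{t_a}).$$

Then $|\mathcal B|<N$, and for some $n$ the function $t\mapsto p_t\cdot\nabla\ell_n^{a-1}(\theta_t)$ is not constant on $(t_{a-1},t_a)$.

This function measures how a step on sample $n$ at time $t$ moves the arrival at the wall. Differentiating at $t_a$ gives a sufficient condition for nonconstancy: for some $n$,

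$$\nabla h_a\cdot\big(\nabla^2L^{a-1}\nabla\ell_n^{a-1}-\nabla^2\ell_n^{a-1}\nabla L^{a-1}\big)\ne0\quad\text{at }\theta_{t_a}.$$

We do not assume that $\Sigma^a$ is invertible.

### 2.2 Gradient kernel and curvature kernel

When a path $Z_s$ is in branch $a$, we set

$$
\begin{aligned}
K_s(x,x_n)&=\nabla f^a(x,Z_s)\cdot\nabla f^a(x_n,Z_s),\\
K_s^{\rm cur}(x,x_n)&=\nabla f^a(x,Z_s)^\top\nabla^2L^a(Z_s)\,\nabla f^a(x_n,Z_s).
\end{aligned}
$$

These are the kernels of [2, 4]. Along the path, $\rho_n$, $\Sigma$ and $\nabla^2f$ are also evaluated in the current branch.

### 2.3 SDE approximation within a branch

Let $\sigma^a$ be the matrix with columns $|\Gamma|^{-1/2}(V^a_{\mathcal B}-V^a)$, $\mathcal B\in\Gamma$. It is smooth and $\sigma^a(\sigma^a)^\top=\Sigma^a$. The modified equation of [5] for branch $a$ is

$$dZ_t=\Big(V^a-\frac\eta2\nabla^2L^a\nabla L^a\Big)(Z_t)\,dt+\sqrt\eta\,\sigma^a(Z_t)\,dW_t.\tag{2.1}$$

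Its generator is $V^a\cdot\nabla+\eta\mathcal A^a$, where

$$\mathcal A^a=-\tfrac12(\nabla^2L^a\nabla L^a)\cdot\nabla+\tfrac12\operatorname{Tr}(\Sigma^a\nabla^2).$$

Throughout, $\Lambda=\lceil\log^2(1/\eta)\rceil$, and $\tilde O(\eta^s)$ means $O(\eta^s\Lambda^q)$ for an absolute constant $q$. Other constants may depend on everything except $\eta$. An event is *negligible* if its probability is $O(\eta^m)$ for every $m$.

## 3 Main Results

We first define the weight of a crossing and the corrected diffusion. We then derive the interpolation formula from a weak approximation result, which is proved in Sections 3.3 and 3.4.

### 3.1 The crossing weight

For a bounded random variable $\xi$ with positive mean and independent copies $\xi_i$, put

$$m(\xi)=-\mathbb E\min_{k\ge0}(\xi_1+\dots+\xi_k)\ \ge0.$$

**Definition 3.1 (Crossing weight).** For $\theta\in O_a$ and a uniform batch $\mathcal B$, let $\xi^-=\nabla h_a\cdot V^{a-1}_{\mathcal B}(\theta)$ and $\xi^+=\nabla h_a\cdot V^a_{\mathcal B}(\theta)$. Set

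$$\kappa_a(\theta)=\frac{\mathbb E(\xi^-)^2}{2v_a^-}+m(\xi^+)-m(\xi^-),\qquad \omega_a(\theta)=\frac{\kappa_a(\theta)}{v_a^-(\theta)}.\tag{3.1}$$

Both functions are Lipschitz on $O_a$. Indeed, changing every increment by at most $\epsilon$ changes the minimum by at most $\epsilon$ times the last time at which either walk is nonpositive. By Hoeffding's inequality, that time has uniformly bounded mean.

The *corrected diffusion* $Z$ starts at $\Theta_0$ in branch $0$. In branch $a-1$ it follows the corresponding equation (2.1) until the first time $\tau_a$ at which it hits $\mathcal W_a$. There it jumps,

$$Z_{\tau_a}=Z_{\tau_a-}+\eta\,\big[\omega_a\,(\nabla L^a-\nabla L^{a-1})\big](Z_{\tau_a-}),\tag{3.2}$$

and continues in branch $a$. It never returns to an earlier branch, so it is built from SDEs with smooth coefficients only. We write $f(x,Z_T)$ for the output of its final branch.

### 3.2 Second-order Domingos theorem across kinks

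**Proposition 3.2 (Weak approximation across kinks).** Suppose that Assumptions 2.1 and 2.2 hold and that $\mathbb Ef(x,\Theta_K)^2=O(1)$. Then

$$\mathbb Ef(x,\Theta_K)=\mathbb Ef(x,Z_T)+\tilde O(\eta^2).$$

If $A=0$, the error is $O(\eta^2)$.

The moment condition serves only to discard a negligible event. It holds if the gradients grow at most linearly and $f$ grows polynomially, as in [4]. Without it, all statements hold with $f(x,\Theta_K)$ clipped at any fixed level above $|f(x,\theta_T)|$.

For a training wall with $n=n(a)$, define

$$C_a(x,\theta)=\nabla f^a(x,\theta)\cdot\big(\rho_n^a\nabla f^a(x_n,\theta)-\rho_n^{a-1}\nabla f^{a-1}(x_n,\theta)\big).$$

For the other walls put $C_a=0$.

**Theorem 3.3 (Stochastic Domingos theorem for piecewise smooth models).** Under the hypotheses of Proposition 3.2,

$$
\begin{aligned}
\mathbb Ef(x,\Theta_K)={}&f(x,\Theta_0)-\frac1N\sum_{n=1}^N\mathbb E\int_0^T\underbrace{K_s(x,x_n)\rho_n(Z_s)}_{\text{path-kernel term}}ds\\
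&-\frac\eta{2N}\sum_{n=1}^N\mathbb E\int_0^T\underbrace{K_s^{\rm cur}(x,x_n)\rho_n(Z_s)}_{\text{curvature term}}ds\\
&+\frac\eta2\,\mathbb E\int_0^T\underbrace{\operatorname{Tr}\big(\nabla^2f(x,Z_s)\Sigma(Z_s)\big)}_{\text{sampling term}}ds\\
&+\frac\eta N\sum_{a=1}^A\mathbb E\big[\underbrace{\omega_a(Z_{\tau_a-})\,C_a(x,Z_{\tau_a-})}_{\text{crossing term}};\ \tau_a\le T\big]+O\big(\eta^2\log^q(1/\eta)\big),
\end{aligned}\tag{3.3}
$$

where $q$ is an absolute constant. If $A=0$, the remainder is $O(\eta^2)$ and (3.3) is (1.1).

*Proof.* Apply Itô's formula to $f^a(x,Z_s)$ in each branch. The martingale has mean zero. Since $\nabla L^a=\frac1N\sum_n\rho_n^a\nabla f^a(x_n,\cdot)$, the generator produces the three integrals.

On $\mathcal W_a$ we have $f^a(x,\cdot)=f^{a-1}(x,\cdot)$. By (3.2), the output therefore jumps at $\tau_a$ by

$$\eta\,\omega_a\nabla f^a(x,\cdot)\cdot(\nabla L^a-\nabla L^{a-1})+O(\eta^2)=\frac\eta N\,\omega_aC_a+O(\eta^2).$$

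Thus the explicit terms in (3.3) sum to $\mathbb Ef(x,Z_T)+O(\eta^2)$. Proposition 3.2 completes the proof. ∎

The new term keeps the interpolation structure.

- *Kink of an activation.* If the loss is smooth, then $C_a=K_a^{\rm cr}(x,x_n)\rho_n$ on the wall, with the crossing kernel
$$K_a^{\rm cr}(x,x_n)=\nabla f^a(x,\cdot)\cdot\big(\nabla f^a(x_n,\cdot)-\nabla f^{a-1}(x_n,\cdot)\big).$$
It compares the test feature with the part of the training feature that has just been switched on or off.
- *Kink of the loss.* If the model is smooth at the wall, then $C_a$ is the gradient kernel times the jump $\rho_n^a-\rho_n^{a-1}$ of the residual.

### 3.3 The mean overshoot of SGD

Fix small disjoint *windows* $|t-t_a|\le\delta$, and then a sufficiently thin *tube* $|\theta-\theta_t|\le\epsilon$. Inside the tube, the branch $\alpha_k$ used by SGD at step $k$ is well defined. It changes only within a window, where $\Theta_k\in O_a$ and the sign of $h_a$ decides between $a-1$ and $a$.

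We stop SGD when it leaves the tube, which is a negligible event by Lemma A.2. All stopped quantities below are bounded by a power of $1/\eta$, so negligible events do not affect our estimates. Terms left undefined on such events are set to zero.

Let $k_a$ be the first index with $\alpha_k=a$, and let $Y_a=(k_a\eta,\Theta_{k_a})$. The *total overshoot* at the wall is

$$R_a=\frac1\eta\sum_{k:\ \{\alpha_{k-1},\alpha_k\}=\{a-1,a\}}|h_a(\Theta_k)|.$$

**Lemma 3.4.** For a training wall and any bounded Lipschitz function $J$,

$$\mathbb E[J(Y_a)R_a]=\mathbb E[J(Y_a)\kappa_a(\Theta_{k_a})]+\tilde O(\eta).$$

*Proof.* Write $h=h_a$, $V=V^{a-1}$ and $V_{\mathcal B}=V_{\mathcal B}^{a-1}$. Let $M$ bound $|\xi^\pm|$ on $O_a$.

The function $p_t\cdot V(\theta_t)$ is constant. By Assumption 2.2, some function $p_t\cdot(\nabla\ell_n-\nabla\ell_{n'})(\theta_t)$ is therefore nonconstant. Choose batches $\mathcal B',\mathcal B''$ that differ by exchanging $n$ and $n'$. Put $Q=V_{\mathcal B''}-V_{\mathcal B'}$ and $b(t)=p_t\cdot Q(\theta_t)$. Then

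$$\dot b(t)=p_t\cdot(DQ\,V-DV\,Q)(\theta_t)$$

has no zero on some compact interval $I\subset(t_{a-1},t_a)$ of positive length. We may take the windows disjoint from $I$.

*Step 1: hiding a few batch choices.* Let $k_0=\lceil\min I/\eta\rceil$. Mark the indices

$$k_0+i\quad\text{and}\quad k_0+i+2^j\Lambda^3,\qquad 0\le i<\Lambda,\quad 0\le j\le j_*,$$

where $j_*$ is the largest value for which all of them lie in $I/\eta$. There are at most $\Lambda^2$ marks.

Call a marked index *active* if its batch is $\mathcal B'$ or $\mathcal B''$. At active indices put $\bar{\mathcal B}_k=\mathcal B'$ and $\varepsilon_k=\mathbf 1\{\mathcal B_k=\mathcal B''\}$. Elsewhere put $\bar{\mathcal B}_k=\mathcal B_k$ and $\varepsilon_k=0$. Define

$$\bar\Theta_{k_0}=\Theta_{k_0},\qquad \bar\Theta_{k+1}=\bar\Theta_k+\eta V_{\bar{\mathcal B}_k}(\bar\Theta_k).$$

Let $\bar k$ be the first index in the window of $t_a$ with $h(\bar\Theta_k)\ge-\Lambda^3\eta$, or $K$ if there is none. Let $\mathcal F$ be generated by $(\bar{\mathcal B}_k)_{k<\bar k}$.

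The index $\bar k$ is a stopping time for the barred sequence and exceeds all marks. Hence, given $\mathcal F$, the active $\varepsilon_k$ are independent fair bits, and the batches from $\bar k$ on are i.i.d., uniform and independent of these bits.

We work on the $\mathcal F$-measurable event on which the following hold:

- the bound of Lemma A.2(a) holds for SGD up to $k_0$;
- in each stretch of $\Lambda^3$ indices in $[k_0,\bar k)$, every batch has frequency $|\Gamma|^{-1}+O(\Lambda^{-1/2})$ in the barred sequence;
- for each $j$, both $k_0+i$ and $k_0+i+2^j\Lambda^3$ are active for at least $2\Lambda/|\Gamma|^2$ values of $i$.

Its complement is negligible, by Hoeffding's inequality and because at most $\Lambda^2$ batches were altered. Steps 2–4 are conditional on $\mathcal F$, with constants uniform on this event.

On each stretch, replacing the batch fields by their mean costs $o(\Lambda^3\eta)$. By Gronwall's inequality, $\bar\Theta$ follows the trajectory of $V$ within $o(1)$. In particular $\bar k\eta=t_a+o(1)$.

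*Step 2: the distance to the wall is almost linear in the bits.* Let $e_k=\Theta_k-\bar\Theta_k$. While SGD stays in branch $a-1$,

$$e_{k+1}=\big(\mathrm{Id}+\eta DV_{\bar{\mathcal B}_k}(\bar\Theta_k)\big)e_k+\eta\varepsilon_kQ(\bar\Theta_k)+O\big(\eta|e_k|^2+\eta\varepsilon_k|e_k|\big).$$

The Lipschitz bound on the fields gives $|e_k|\le C\Lambda^2\eta$. So SGD does stay in that branch up to $\bar k$, whatever the bits, and the error terms above sum to $\tilde O(\eta^2)$. Define

$$\bar p_{\bar k}=\nabla h(\bar\Theta_{\bar k}),\qquad \bar p_k=\big(\mathrm{Id}+\eta DV_{\bar{\mathcal B}_k}(\bar\Theta_k)\big)^\top\bar p_{k+1},\qquad b_k=\bar p_{k+1}\cdot Q(\bar\Theta_k).$$

These quantities are $\mathcal F$-measurable, and

$$\frac{h(\Theta_{\bar k})}\eta=S_0+\tilde O(\eta),\qquad S_0:=\frac{h(\bar\Theta_{\bar k})}\eta+\sum_k\varepsilon_kb_k\in[-2\Lambda^3,-\Lambda^3/2].\tag{3.4}$$

*Step 3: Fourier decay.* The averaging of Step 1, run backward, gives $\bar p_k=p_{k\eta}+o(1)$ on $I/\eta$. Also

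$$b_{k+1}-b_k=\eta\,\bar p_{k+1}\cdot\big(DQ\,V_{\bar{\mathcal B}_k}-DV_{\bar{\mathcal B}_{k+1}}Q\big)(\bar\Theta_k)+O(\eta^2).$$

Let $l$ be a multiple of $\Lambda^3$ with $k,k+l\in I/\eta$. Summing over stretches gives $b_{k+l}-b_k=\int_{k\eta}^{(k+l)\eta}\dot b\,dt+o(l\eta)$. Hence

$$c_1l\eta\le|b_{k+l}-b_k|\le c_2l\eta.$$

Put $\Xi=(c_2\Lambda^3\eta)^{-1}$, and let $1/(4M)\le|z|\le\Xi$. Take the largest $j\le j_*$ for which $l=2^j\Lambda^3$ satisfies $c_2|z|l\eta\le1$. Then

$$c_3\le|z(b_{k+l}-b_k)|\le1.$$

The lower bound follows from maximality if $j<j_*$, and from $l\eta\ge|I|/3$ if $j=j_*$. Each active pair $(k,k+l)$ contributes to $|\mathbb Ee^{izS_0}|$ the factor

$$\Big|\cos\frac{zb_k}2\cos\frac{zb_{k+l}}2\Big|\le\frac{1+\cos(c_3/2)}2<1.$$

There are at least $c\Lambda$ such pairs, and they are disjoint. Therefore

$$|\mathbb Ee^{izS_0}|\le e^{-c\Lambda}\qquad\text{for }\frac1{4M}\le|z|\le\Xi.\tag{3.5}$$

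Esseen's concentration inequality [18, Ch. III] bounds the probability of an interval of length $1/\Xi$ by $C\Xi^{-1}\int_{-\Xi}^{\Xi}|\mathbb Ee^{izS_0}|\,dz$. So for every interval $E$,

$$\mathbb P(S_0\in E)\le C(|E|+\Lambda^3\eta).\tag{3.6}$$

*Step 4: freezing the coefficients.* Evaluate $\xi^\pm_{\mathcal B}$ at $\bar\Theta_{\bar k}$. Run the oscillating walk $S_j$ of Lemma A.3 from $S_0$, using the batches $\mathcal B_{\bar k+j}$, for $\nu=\Lambda^4$ steps.

During these steps SGD stays within $\tilde O(\eta)$ of $\bar\Theta_{\bar k}$. So the increments of $h(\Theta_{\bar k+j})/\eta$ and of $S_j$ differ by $\tilde O(\eta)$ whenever both use the same branch. By (3.4) and induction, there is $\epsilon_1=\tilde O(\eta)$ with the following property. If $\min_{j\le\nu}|S_j|>\epsilon_1$, then the two sequences have the same signs and differ by at most $\epsilon_1$.

Fix the future batches. Only sample $n(a)$ changes branch, so $\xi^+_{\mathcal B}-\xi^-_{\mathcal B}=\gamma\mathbf 1\{n(a)\in\mathcal B\}$ for some number $\gamma$. Thus

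$$S_j-S_0\in\sum_{i<j}\xi^-_{\mathcal B_{\bar k+i}}+\gamma\{0,1,\dots,j\}.\tag{3.7}$$

The event $\min_{j\le\nu}|S_j|\le\epsilon_1$ therefore forces $S_0$ to lie within $\epsilon_1$ of one of at most $(\nu+1)^2$ points. By (3.6), it has probability $\tilde O(\eta)$.

Let $R_a'$ be the part of $R_a$ accumulated in these $\nu$ steps. Let $F_\nu(s)$ be the mean total overshoot of the walk in $\nu$ steps from $s$. Both truncated overshoots are at most $C\nu$, so

$$\mathbb E[R_a'\mid\mathcal F]=\mathbb E[F_\nu(S_0)\mid\mathcal F]+\tilde O(\eta).$$

By (3.7), for fixed batches the truncated overshoot is piecewise affine in $s$, with at most $(\nu+1)^2$ breakpoints and slopes bounded by $\nu$. Hence $F_\nu$ has total variation $\tilde O(1)$ on $(0,M]$. On $[-2\Lambda^3,\infty)$ it differs by $O(e^{-c\nu})$ from the untruncated function $F$ of Lemma A.3, by (A.4).

Let $X$ be the first positive value of the walk, continued indefinitely. By (3.4), (3.5) and Lemma A.4, its distribution function is uniformly within $\tilde O(\eta)$ of that of the law $\pi$ in Lemma A.3. The strong Markov property, integration by parts and Lemma A.3 give

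$$\mathbb E[F(S_0)\mid\mathcal F]=\mathbb E[X+F(X)\mid\mathcal F]=\int(y+F(y))\,\pi(dy)+\tilde O(\eta)=\kappa_a(\bar\Theta_{\bar k})+\tilde O(\eta).$$

*Step 5: removing the conditioning.* By (3.4) and Lemma A.2(b), outside a negligible event we have $R_a=R_a'$ and $Y_a=(\bar k\eta,\bar\Theta_{\bar k})+\tilde O(\eta)$. Multiply the result of Step 4 by $J(\bar k\eta,\bar\Theta_{\bar k})$ and take expectations. Since $J$ and $\kappa_a$ are Lipschitz, the lemma follows. ∎

### 3.4 Proof of Proposition 3.2

Let $U^a=u^a+\eta w^a$ and $J_a$ be the functions of Lemma A.1. We telescope $U^{\alpha_k}(k\eta,\Theta_k)$.

A step with the branch held fixed has conditional mean $O(\eta^3)$, by (A.1). These steps contribute $O(\eta^2)$ in total.

At a change between branches $a-1$ and $a$, we have $h_a(\Theta_k)=O(\eta)$. An upward change has $h_a(\Theta_k)\ge0$ and adds $U^a-U^{a-1}$. A downward change has $h_a(\Theta_k)\le0$ and subtracts it. In both cases the contribution is

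$$J_a(k\eta,\Theta_k)\,|h_a(\Theta_k)|+O(\eta^2).$$

By Lemma A.2(b), all these changes occur within $\Lambda$ steps of $k_a$. The moment condition and the Cauchy–Schwarz inequality control $f(x,\Theta_K)$ on the negligible event. Hence

$$
\begin{aligned}
\mathbb Ef(x,\Theta_K)&=U^0(0,\Theta_0)+\eta\sum_a\mathbb E[J_a(Y_a)R_a]+\tilde O(\eta^2)\\
&=U^0(0,\Theta_0)+\eta\sum_a\mathbb E[(J_a\kappa_a)(Y_a)]+\tilde O(\eta^2).
\end{aligned}\tag{3.8}
$$

The second line uses Lemma 3.4 at training walls, and $J_a=0$ at the other walls.

Now apply Itô's formula to $U^a(t,Z_t)$ in each branch. Outside a negligible event, the drift is $\eta^2\mathcal A^aw^a$. The functions $U^{a-1}$ and $U^a$ agree on the wall. By (3.1), (3.2) and (A.2), the jump at $\tau_a$ contributes

$$\eta\,\omega_a\nabla u^a\cdot(V^{a-1}-V^a)+O(\eta^2)=\eta J_a\kappa_a+O(\eta^2).$$

Therefore

$$\mathbb Ef(x,Z_T)=U^0(0,\Theta_0)+\eta\sum_a\mathbb E[(J_a\kappa_a)(\tau_a,Z_{\tau_a-})]+O(\eta^2).\tag{3.9}$$

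The function $J_a\kappa_a$ is Lipschitz. By Lemma A.2(c), its expectations in (3.8) and (3.9) differ by $O(\Lambda\eta)$, which proves the proposition. If $A=0$, the sums are empty and no logarithm arises. ∎

## 4 Implications of the Crossing Term

### 4.1 The learning-rate bias

Lemma A.2(a) and (3.8) identify the coefficient of $\eta$ along the deterministic flow.

**Corollary 4.1.** Under the hypotheses of Theorem 3.3,

$$\mathbb Ef(x,\Theta_K)=f(x,\theta_T)+\eta\,w^0(0,\Theta_0)+\eta\sum_a\big[\omega_a\nabla u^a\cdot(\nabla L^a-\nabla L^{a-1})\big](t_a,\theta_{t_a})+\tilde O(\eta^{3/2}).$$

Here $\nabla u^a$ is the sensitivity of the final prediction to the parameters just after the crossing.

The proof of (3.9) applies to any Lipschitz weights. Changing the value $\omega_a(\theta_{t_a})$ at one wall therefore creates an error of exact order $\eta$ whenever the corresponding inner product is nonzero.

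### 4.2 Batch size effects

Expanding the second moment in (3.1) gives

$$\omega_a=\frac12+\frac{\nabla h_a^\top\Sigma^{a-1}\nabla h_a}{2(v_a^-)^2}+\frac{m(\xi^+)-m(\xi^-)}{v_a^-}.$$

The first summand is the singular part of the curvature correction. Indeed, along a smooth flow $-\frac\eta2\nabla^2L\nabla L\,dt=\frac\eta2\,d(\nabla L)$.

The second summand is proportional to $(N-|\mathcal B|)/(|\mathcal B|(N-1))$, so it grows as the batches become smaller.

The third summand comes from backward steps and involves the whole law of the batch gradient. It vanishes when every batch points forward on both sides of the wall.

## 5 Examples

### 5.1 The smooth formula fails for a ReLU network

Take $f(x,\theta)=\max(\theta+x,0)$, the loss $\frac12(f-y)^2$, and the samples $(0,-1)$, $(2,3)$, $(3,5)$. Let $|\mathcal B|=1$, $\Theta_0=-1$, $T=1$ and $x=4$.

For $\theta>-2$, the three batch fields are $-(1+\theta)\mathbf 1\{\theta>0\}$, $1-\theta$ and $2-\theta$. The flow has velocity $1-2\theta/3$ until it crosses $0$ at $t_1=\frac32\log\frac53$, and velocity $2/3-\theta$ afterward.

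Assumption 2.2 holds because $p_t\ell_2'(\theta_t)=-(1-\theta_t)/(1-2\theta_t/3)$ is not constant. The moment condition holds by linear growth.

At the wall, $\xi^-$ is uniform on $\{0,1,2\}$ and $\xi^+$ is uniform on $\{-1,1,2\}$. The second walk reaches $-1$ with a probability $r<1$ that solves $3r=1+r^2+r^3$. So $r=\sqrt2-1$ and $m(\xi^+)=r/(1-r)=1/\sqrt2$. Thus

$$\omega_1=\kappa_1=\frac56+\frac1{\sqrt2},\qquad J_1(t_1,0)=\frac13e^{t_1-1}.$$

Now read (1.1) literally. Let $\hat Z$ solve (2.1) with the pointwise coefficients of the ReLU model, stopped on leaving $(-3/2,2)$. A weak solution exists because the coefficients are bounded and $\Sigma$ is bounded below there. The explicit terms of (1.1), up to this stopping time, sum to $\mathbb Ef(x,\hat Z_1)$.

The proof of Lemma A.2(a) and (b) applies to $\hat Z$. Let $\mathsf L$ be its local time at $0$. Tanaka's formula, applied to the function equal to $U^0$ on the left of $0$ and $U^1$ on the right, gives

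$$\mathbb Ef(x,\hat Z_1)=U^0(0,\Theta_0)+\tfrac12\big(J_1(t_1,0)+o(1)\big)\,\mathbb E\mathsf L_1+O(\eta^2).$$

To compute $\mathbb E\mathsf L_1$, apply Tanaka's formula to $\min(1,e^{-\theta/(c\eta)})$ with $c=\Sigma^1(0)/(2v_1^+)=7/6$. The generator of this function is zero for $\theta<0$ and $O\big((1+\theta/\eta)e^{-\theta/(c\eta)}\big)$ for $\theta>0$. Its expected time integral is $o(1)$ by bounded convergence. Hence $-1=-\mathbb E\mathsf L_1/(2c\eta)+o(1)$.

Comparing with Corollary 4.1, we obtain

$$\mathbb Ef(x,\Theta_K)-\mathbb Ef(x,\hat Z_1)=\frac{e^{t_1-1}}3\Big(\frac1{\sqrt2}-\frac13\Big)\eta+o(\eta).$$

So (1.1) has an error of exact order $\eta$, while (3.3) has error $\tilde O(\eta^2)$.

### 5.2 Sampling noise is needed

Take one sample, the output $f=\theta+\max(\theta,0)$, the loss $|f-10|$, $\Theta_0=-1$ and $T=2$. Use the left derivative at $0$. Assumption 2.1 holds, with speeds $1$ and $2$.

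Gradient descent takes $\lfloor K/2\rfloor+1$ steps at speed $1$, so

$$\Theta_K=2-\eta\quad(K\text{ even}),\qquad \Theta_K=2-\eta/2\quad(K\text{ odd}).$$

A fixed weight $\omega$ gives $Z_T=2-\omega\eta$, which cannot match both cases even to $o(\eta)$. Assumption 2.2 therefore cannot be omitted.

## 6 Conclusion

The second-order interpolation formula extends across transversal kinks once each crossing contributes a term with the weight (3.1). Mini-batch sampling makes this possible by randomizing the position of the iterates relative to the kink. Sliding along kinks, momentum, and the removal of the logarithm are left open.

## Appendix A. Lemmas

**Lemma A.1 (Value functions).** There are smooth compactly supported functions $u^a,w^a$ of $(t,\theta)$, independent of $\eta$, with the following properties. Near $\{(t,\theta_t):t_a\le t\le t_{a+1}\}$,

$$(\partial_t+V^a\cdot\nabla)u^a=0,\qquad(\partial_t+V^a\cdot\nabla)w^a=-\mathcal A^au^a,$$

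and $U^a=u^a+\eta w^a$ satisfies

$$\mathbb E\,U^a\big(t+\eta,\theta+\eta V^a_{\mathcal B}(\theta)\big)-U^a(t,\theta)=O(\eta^3).\tag{A.1}$$

Near $\theta_T$ we have $U^A(T,\cdot)=f(x,\cdot)$. Near $(t_a,\theta_{t_a})$ we have $U^a-U^{a-1}=(J_a+O(\eta))h_a$, where $J_a$ is smooth and compactly supported, and

$$J_a\,v_a^-=\nabla u^a\cdot(V^{a-1}-V^a)\quad\text{on the wall}.\tag{A.2}$$

If the wall is not a training wall, we can take $J_a=0$.

*Proof.* Solve for $u^A,w^A$ by characteristics, with terminal values $f(x,\cdot)$ and $0$.

Suppose that $u^a,w^a$ are constructed, and let $\phi$ be the flow of $V^{a-1}$. By transversality, there is a smooth signed time $s=s(\theta)$, defined near the preceding segment of the path, such that $\phi_s\theta\in\mathcal W_a$ and $s(\theta_t)=t_a-t$. Put

$$
\begin{aligned}
u^{a-1}(t,\theta)&=u^a(t+s,\phi_s\theta),\\
w^{a-1}(t,\theta)&=w^a(t+s,\phi_s\theta)+\int_0^s\mathcal A^{a-1}u^{a-1}(t+r,\phi_r\theta)\,dr.
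\end{aligned}
$$

These functions solve the transport equations and agree with $u^a,w^a$ on the wall. The differences are therefore smooth multiples of $h_a$. Applying $\partial_t+V^{a-1}\cdot\nabla$ to $u^a-u^{a-1}=J_ah_a$ gives (A.2). If $V^a=V^{a-1}$ near the wall, then $u^a=u^{a-1}$ there. Finally, cut all functions off away from the path.

For (A.1), omit the superscript and let $D^2$ denote the space-time Hessian. From $(\partial_t+V\cdot\nabla)^2u=0$ we get $D^2u[(1,V)^{\otimes2}]=-(DV\,V)\cdot\nabla u$. Hence

$$\tfrac12\mathbb E\,D^2u[(1,V_{\mathcal B})^{\otimes2}]=\mathcal Au.$$

In Taylor's formula, the terms of orders $\eta$ and $\eta^2$ now vanish by the two transport equations. ∎

**Lemma A.2 (Localization and coupling).** SGD and $Z$ can be constructed on one probability space so that the following hold outside a negligible event.

(a) All $k_a$ and $\tau_a$ exist. The quantities $\max_k|\Theta_k-\theta_{k\eta}|$, $\sup_t|Z_t-\theta_t|$, $|k_a\eta-t_a|$ and $|\tau_a-t_a|$ are $O(\sqrt{\Lambda\eta})$.

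(b) Within the window of $t_a$,

$$h_a(\Theta_{k+j})-h_a(\Theta_k)\ge v_0j\eta/2\qquad(j\ge\Lambda).\tag{A.3}$$

In particular, all changes between branches $a-1$ and $a$ occur in $[k_a,k_a+\Lambda]$.

(c) $Y_a=(\tau_a,Z_{\tau_a-})+O(\Lambda\eta)$.

*Proof.* Until SGD leaves the tube, $\zeta_k=(V^{\alpha_k}_{\mathcal B_k}-V^{\alpha_k})(\Theta_k)$ and $\nabla h_a(\Theta_k)\cdot\zeta_k$ are bounded martingale differences. By Azuma's inequality and a union bound, outside a negligible event every sum of $j$ consecutive terms has size at most $\sqrt j\,\Lambda^{3/8}$. This is $o(j)$ for $j\ge\Lambda$. Both normal speeds are at least $v_0$, so (A.3) holds until the exit time.

We prove (a) by induction over the walls. Until $k_a$, Gronwall's inequality keeps SGD within $O(\sqrt{\Lambda\eta})$ of the trajectory of $V^{a-1}$, prolonged past $t_a$. Transversality then gives the bound on $k_a\eta-t_a$. The next $\Lambda$ steps move SGD by $O(\Lambda\eta)$. After them, (A.3) keeps it in branch $a$ throughout the window, and Gronwall's inequality applies again. In particular, SGD does not leave the tube.

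The same induction applies to $Z$, with the exponential martingale inequality and jumps of size $O(\eta)$. That inequality also gives $|Z_{t+s}-Z_t|\le C(s+\Lambda\eta)$. Within the window it gives $h_a(Z_{t+s})-h_a(Z_t)\ge v_0s/2$ for $s\ge\Lambda\eta$. So far only the two marginal laws have been used.

For (c) we use Zaitsev's theorem [17]. It states that the first $K$ partial sums of bounded, centred, i.i.d. vectors can be coupled with Gaussian partial sums of the same covariance so that their maximal distance exceeds $C\log K+y$ with probability at most $Ce^{-cy}$.

Apply it to $\chi_k=|\Gamma|^{1/2}(\mathbf 1\{\mathcal B_k=\mathcal B\}-|\Gamma|^{-1})_{\mathcal B\in\Gamma}$. The covariance of $\chi_k$ is the projection $\Pi$ onto vectors with sum zero. Outside a negligible event,

$$\max_{k\le K}\Big|\eta\sum_{j<k}\chi_j-\sqrt\eta\,\Pi W_{k\eta}\Big|=O(\Lambda\eta).$$

We have $V^a_{\mathcal B_k}-V^a=\sigma^a\chi_k$ and $\sigma^a\Pi=\sigma^a$. Replace $\sigma^a(\Theta_k)$ by $\sigma^a(\theta_{k\eta})$, and $\sigma^a(Z_t)$ by $\sigma^a(\theta_t)$. By the martingale inequalities, applied until the bound in (a) fails, this changes the accumulated noise on any time interval by $O(\Lambda\eta)$.

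The map $t\mapsto\sigma^a(\theta_t)$ is Lipschitz. Summation by parts therefore shows that the two resulting noises agree within $O(\Lambda\eta)$ on every interval. By Gronwall's inequality, the two processes remain $O(\Lambda\eta)$ apart while they use the same branch.

When one process reaches a wall, the other is within $O(\Lambda\eta)$ of it. By (A.3) and its analogue for $Z$, both have completed the crossing after a further time $O(\Lambda\eta)$. During that time they move by $O(\Lambda\eta)$. Induction over the walls proves (c). ∎

For the last two lemmas, let $|\xi^\pm|\le M$ and $\mathbb E\xi^\pm\ge v_0$. The *oscillating walk* $S_j$ takes an independent step with the law of $\xi^-$ when $S_j\le0$, and with the law of $\xi^+$ when $S_j>0$. Its mean total overshoot is

$$F(s)=\mathbb E_s\sum_{j\ge1}|S_j|\,\mathbf 1\{\text{exactly one of }S_{j-1},S_j\text{ is positive}\}.$$

Azuma's inequality gives

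$$\mathbb P(S_j\le S_0+v_0j/2)\le e^{-cj}.\tag{A.4}$$

Only visits to $[-M,M]$ contribute to $F$, so $F$ is bounded.

Let $H\in(0,M]$ be the first strictly positive value of a walk started at $0$ with steps $\xi^-$. By Wald's identity, $\mathbb EH\ge v_0$. Let $\pi$ be the law on $(0,M]$ with density $\mathbb P(H>y)/\mathbb EH$.

**Lemma A.3 (The overshoot constant).**

$$\int(y+F(y))\,\pi(dy)=\frac{\mathbb E(\xi^-)^2}{2\mathbb E\xi^-}+m(\xi^+)-m(\xi^-).$$

*Proof.* Put $G(s)=F(s)+\max(s,0)$ and $\kappa=\int G\,d\pi$.

Started from $s\le0$, the walk uses the steps $\xi^-$ until it first exceeds $s$. So $G(s)=\mathbb EG(s+H)$. The absolutely continuous function $c\mapsto\mathbb E\int_c^{c+H}G$ therefore has derivative zero for almost every $c\le0$. This gives

$$\int G(y+c)\,\pi(dy)=\kappa\qquad(c\le0).\tag{A.5}$$

Let $D$ be the event that a walk started at $0$ with steps $\xi^+$ ever becomes negative, and let $H'$ be its first negative value. Then $\mathbb P(D)<1$. Started from $y>0$, the oscillating walk uses the steps $\xi^+$ until it first falls below $y$. Since $G(s)-s=F(s)+\max(-s,0)$, we get

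$$G(y)-y=\mathbb E\big[G(y+H')-y-H';\,D\big].$$

Integrate against $\pi$ and use (A.5). With $\bar y=\int y\,d\pi=\mathbb EH^2/(2\mathbb EH)$, we find

$$\kappa-\bar y=\frac{\mathbb E[|H'|;D]}{1-\mathbb P(D)}=m(\xi^+).$$

The last equality holds because the minimum of a walk is the sum of its descending ladder heights.

It remains to compute $\bar y$. The Wiener–Hopf factorization [19, §XVIII.3] states that

$$1-\mathbb Ee^{iz\xi^-}=\big(1-\mathbb Ee^{izH}\big)\big(1-\mathbb E[e^{izH''};D'']\big).$$

Here $H''$ is the first weak descending ladder height of the walk with steps $\xi^-$, and $D''$ is the event that it exists. Divide by $-iz$ and take the logarithmic derivative at $0$. This gives

$$\frac{\mathbb E(\xi^-)^2}{2\mathbb E\xi^-}=\bar y+\frac{\mathbb E[|H''|;D'']}{1-\mathbb P(D'')}=\bar y+m(\xi^-).$$

Combining the two identities proves the lemma. ∎

**Lemma A.4 (Renewal estimate).** Let $S_0\in[-2\Lambda^3,-\Lambda^3/2]$ be independent of the steps and satisfy (3.5), with $\Xi\asymp(\Lambda^3\eta)^{-1}$. Then the first positive value $X$ of the walk satisfies

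$$\sup_y\big|\mathbb P(X>y)-\pi((y,\infty))\big|=O(\Lambda^3\eta),$$

uniformly over the step laws with the given $M$ and $v_0$.

*Proof.* Let $H_i$ be independent copies of $H$. Put

$$X_k=S_0+H_1+\dots+H_k,\qquad \nu=\Lambda^4,\qquad \mu=\sum_{k<\nu}\operatorname{Law}(X_k).$$

Then $X$ has the law of the first positive $X_k$. By Hoeffding's inequality, $X_\nu\ge\Lambda^3$ outside an event of probability $e^{-c\nu}$.

Define

$$\psi(z)=\frac{\mathbb Ee^{izH}-1}{iz}=\int_0^M\mathbb P(H>y)e^{izy}\,dy,\qquad g(y)=\mathbb P(X_0<y\le X_\nu).$$

Summing a geometric series gives $\hat g=\psi\hat\mu$. For complex $|z|\le0.6/M$, we have $|\psi(z)|\ge(2-e^{0.6})\,\mathbb EH\ge v_0/10$.

Choose an even cutoff $0\le\beta\le1$ that equals $1$ for $|z|\le1/(4M)$, vanishes for $|z|\ge1/(2M)$, and satisfies the Gevrey bounds $|\beta^{(j)}|\le C^{j+1}j!^2$. By Cauchy's estimates, $\beta/\psi$ satisfies bounds of the same form. Repeated integration by parts shows that $\beta/\psi=\hat r$ for a real function $r$ with

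$$|r(y)|\le Ce^{-c\sqrt{|y|}},\qquad\int r=\frac1{\mathbb EH}.$$

The signed measure $\mu'$ with density $r*g$ has Fourier transform $\beta\hat\mu$, and its density is bounded by a constant. Since $g=1-O(e^{-c\nu})$ on $|y|<\Lambda^3/2$, this density equals $1/\mathbb EH+O(e^{-c\Lambda})$ on $[-M,0]$.

Esseen's smoothing inequality [18, Ch. V] applies to a finite positive measure and a signed measure of equal mass with bounded density. For every interval $E$, it gives

$$|\mu(E)-\mu'(E)|\le C\int_{-\Xi}^{\Xi}\frac{|\hat\mu(z)-\hat\mu'(z)|}{|z|}\,dz+\frac{C\|r*g\|_\infty}\Xi.$$

The integrand vanishes for $|z|\le1/(4M)$. Elsewhere in the range, $|\hat\mu|\le\nu e^{-c\Lambda}$ by (3.5). Hence $\mu(E)=|E|/\mathbb EH+O(1/\Xi)$ for all intervals $E\subset[-M,0]$.

Finally, for $y\ge0$, decompose according to the last nonpositive $X_k$:

$$\mathbb P(X>y)=\mathbb E\,\mu\big((y-H,0]\big)+O(e^{-c\nu})=\frac{\mathbb E\max(H-y,0)}{\mathbb EH}+O(1/\Xi).$$

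The main term is $\pi((y,\infty))$. ∎
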